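\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\title{Truthful Markets for Metered Stochastic Resources:\\
A Characterization of Shapley Payments on the Unrestricted Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A day-ahead market with renewable generators must be cleared on forecasts that only the participants hold. VCG payments elicit these forecasts but need not balance the budget. We study players with independent realizations whose distributions are private and whose outcomes are all observed afterwards. We impose three requirements: truthful bidding is an ex post equilibrium, the operator runs no expected deficit, and each player expects at least the smallest amount he adds to any group. The last is the usual stand-alone constraint in superadditive markets. On an unrestricted domain of finitely supported types, we determine all expected payoffs that meet these requirements. They arise by placing the players in a random queue and paying each his marginal contribution to those ahead of him, where no player's bid affects the distribution of who is ahead of him. Efficiency follows without being assumed, and equal treatment leaves only the Shapley value. We assume no additivity or continuity, nor that payoffs are a function of coalition values. The conclusion also holds on any uniform neighborhood of the superadditive games when the requirements are imposed only there. Queue mechanisms are available in every metered market, including double-sided ones, and can be balanced in every realization. We also give two impossibility results for wind aggregation, concerning dominant strategies and the core.
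\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}

A power system commits most of its resources a day before delivery. At that time a wind farm knows only the distribution of its output, a utility knows only the distribution of its load, and a thermal plant knows only its risk of an outage. The operator needs these distributions to schedule well, and their owners will report whatever pays best.

Such information differs from the private values of auction theory in one useful way. The next day, a meter shows the operator one sample from each distribution. Tang and Jain \cite{TJ12} used this to design \emph{stochastic resource auctions}, in which bids are distributions and payments depend on realizations. They showed that truthful payments need not be of the Vickrey-Clarke-Groves (VCG) form. They also asked whether a double-sided market for buyers, conventional sellers and renewable sellers can have good equilibrium properties.

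For classical goods, two theorems settle questions of this kind. On a rich domain, every efficient dominant strategy mechanism is a Groves mechanism \cite{GL77,Ho79}. And efficient trade cannot in general be truthful, voluntary and free of deficit \cite{MS83}. Neither theorem applies once payments can depend on a meter, and the designer appears to have a great deal of freedom. \emph{Which payment rules for stochastic resources are truthful, voluntary and free of deficit?}

In this paper, we answer this question for the unrestricted domain, and for designs that are meant to work in every finite market. Very little freedom remains. The three requirements force the efficient schedule, and they force the surplus to be divided by marginal contributions along a random queue. If interchangeable players are treated equally, the division is the Shapley value.

\subsubsection*{Literature Survey}
VCG-type mechanisms under uncertainty were developed in \cite{PRST02,ISS07,TJ12,TJ15}. Recently, Singhal, Mitridati and Romao \cite{SMR26} gave an efficient, truthful and individually rational two-stage electricity market in which even the realizations are self-reported. It is not required to balance the budget. Baeyens et al.\ \cite{BBKP13} showed that a pool of wind farms with known distributions has a nonempty core. Khazaei and Zhao \cite{KZ18} reach a core allocation, under a regularity condition, at the Nash equilibrium of a balanced indirect mechanism. There a generator needs the joint law of his own and the total output to compute his bid.

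The idea that Shapley payments can be truthful when outcomes are verified is not ours. Conitzer \cite{Co09} used it for prediction markets, Greco and Scarcello \cite{GS12} for allocation with verification, and Zhao et al.\ \cite{ZHCG19} for tasks with random durations. Norde, \"Ozen and Slikker \cite{NOS16} designed cooperative evaluation schemes that elicit demand forecasts within a firm. Our Theorem~\ref{thm:exist} adapts this idea to general two-stage markets. Our main contribution is the converse, which to our knowledge is new.

The classical characterizations of the Shapley value take the payoffs to be a function of the coalition values. They then impose a structural axiom such as additivity \cite{Sh53,We88}, risk neutrality over games \cite{Ro77} or marginality \cite{Yo85}. Basteck and Huettner \cite{BH23} use immunity to manipulations of the game by coalitions. Here the payoffs may depend on the bids in any way, and linearity is derived from individual incentives and the budget. We borrow the convexity of truthful payoffs from the theory of scoring rules \cite{GR07}, and the passage from probabilistic values to random orders from Weber \cite{We88}.

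Section~\ref{sec:ps} states the problem and Section~\ref{sec:queue} describes the queue mechanisms. Section~\ref{sec:char} contains the characterization and its extensions. Section~\ref{sec:limits} shows what cannot be achieved. Proofs are collected in the Appendix.

%--------------------------------------------------------------------
\section{Markets for Stochastic Resources: Problem Statement}\label{sec:ps}

Let $N=\{1,\dots,n\}$, $n\ge2$, be a set of risk-neutral players. The operator takes a day-ahead decision $a\in A$. The next day, player $i$ realizes a \emph{state} $X_i\in\Omega_i$. The states are independent, and the distribution $F_i$ of $X_i$ is player $i$'s private \emph{type}. Any finitely supported distribution on $\Omega_i$ is a possible type. The resources are \emph{metered}: the operator observes every realized state, whether or not the player was scheduled.

\begin{definition}
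A \emph{market} consists of the sets $A,\Omega_1,\dots,\Omega_n$ and public real functions $h_S(a,x_S)$, $S\subseteq N$, with $h_\emptyset=0$. Here $h_S$ is the total surplus when only the players in $S$ are connected.
\end{definition}

For a profile $F=(F_1,\dots,F_n)$, define
\[
H_S(a;F_S)=\E\,[h_S(a,X_S)],\qquad v_F(S)=\max_{a\in A}H_S(a;F_S).
\]
We assume that the maximum is attained, and fix a maximizer $a_S(F_S)$. We call $v_F$ the \emph{game} of the profile. For $S\subseteq N\setminus i$, player $i$'s marginal contribution is
\[
m_i(S;F)=v_F(S\cup i)-v_F(S).
\]

\begin{example}[Wind aggregation]\label{ex:wind}
The state $x_i\in[0,1]$ is the output of generator $i$. The operator sells $a\in[0,n]$ at price $\alpha\in(0,1)$ and covers any shortfall at price $1$, so that $h_S=\alpha a-(a-\sum_{i\in S}x_i)^+$.
\end{example}

\begin{example}[Double-sided market]\label{ex:double}
The state $x_i\ge0$ is a seller's available capacity or a buyer's demand. The decision $a\in\{0,1\}^n$ says who is committed. Commitment costs $\kappa_i$, continuous production costs $c_i$ and continuous benefits $b_i$ are public or audited, and
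\[
h_S=\max_z\Big[\sum_{\text{buyers in }S}b_i(z_i)-\sum_{\text{sellers in }S}c_i(z_i)\Big]-\sum_{i\in S}\kappa_ia_i .
\]
The maximum is over $0\le z_i\le a_ix_i$ with supply equal to demand.
\end{example}

In both examples $v_F$ is \emph{superadditive}, i.e., $v_F(S\cup T)\ge v_F(S)+v_F(T)$ for disjoint $S,T$. Congestion caused by must-take generation, or the wake of a neighboring wind farm, can destroy this property.

\begin{definition}
A \emph{mechanism} maps the bids $\hat F$ to a decision $g(\hat F)\in A$, and the bids and realized states to a net payoff $t_i(\hat F,x)\in\R$ for each player. The operator keeps $h_N(g(\hat F),x)-\sum_it_i(\hat F,x)$.
\end{definition}

Since a player's own cost or benefit is observed, specifying his net payoff is the same as specifying his payment. Write $\Pi_i(\hat F;F)=\E_F[t_i(\hat F,X)]$ and $U_i(F)=\Pi_i(F;F)$.

\begin{definition}
At a profile $F$, a mechanism is
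\begin{enumerate}
\item \emph{incentive compatible} (IC) if $U_i(F)\ge\Pi_i((\hat F_i,F_{-i});F)$ for all $i$ and $\hat F_i$;
\item \emph{deficit-free} if $\sum_iU_i(F)\le H_N(g(F);F)$;
\item \emph{individually rational} (IR) if $U_i(F)\ge\min_{S\subseteq N\setminus i}m_i(S;F)$ for all $i$.
\end{enumerate}
When no profile is named, the property is required at every profile.
\end{definition}

Thus IC means that truthful bidding is an ex post equilibrium, a weaker requirement than dominant strategies. For a superadditive game, IR is exactly the stand-alone constraint $U_i(F)\ge v_F(\{i\})$. In general it is weaker. A player who harms others may be charged, but not beyond the worst effect he has on any group.

A mechanism is \emph{efficient} at $F$ if $H_N(g(F);F)=v_F(N)$. It is \emph{ex post balanced} if the operator keeps zero for all bids and states. It satisfies \emph{equal treatment} at $F$ if $U_i(F)=U_j(F)$ whenever $m_i(S;F)=m_j(S;F)$ for all $S\subseteq N\setminus\{i,j\}$.

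%--------------------------------------------------------------------
\section{Two Queue Mechanisms for Stochastic Resources}\label{sec:queue}

\begin{definition}
A \emph{queue rule} assigns to each bid profile $\hat F$ a probability distribution over the orderings of $N$. It is \emph{impartial} if, for every $i$ and $S\subseteq N\setminus i$, the probability that $S$ is the set of players ahead of $i$ does not depend on $\hat F_i$. We denote this probability by $p_i(S;\hat F_{-i})$.
\end{definition}

Any fixed lottery over orderings is impartial. So is the rule that puts player $1$ first and lets his bid order the others. Given an impartial queue rule, we define two mechanisms. Both choose $g(\hat F)=a_N(\hat F)$. We abbreviate $\hat a_S=a_S(\hat F_S)$.

\subsection{The Balanced Queue (BQ) Mechanism}
Each player receives the realized surplus that he adds to those ahead of him:
\begin{equation}\label{eq:bq}
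t_i(\hat F,x)=\sum_{S\subseteq N\setminus i}p_i(S;\hat F_{-i})\big[h_{S\cup i}(\hat a_{S\cup i},x_{S\cup i})-h_S(\hat a_S,x_S)\big].
\end{equation}

\subsection{The Dominant Strategy Queue (DQ) Mechanism}
As in the bundled auction of \cite{TJ12}, we may replace the other players' realizations by their bids. With $\delta_{x_i}$ the point mass at $x_i$,
\begin{equation}\label{eq:dq}
t_i(\hat F,x)=\sum_{S\subseteq N\setminus i}p_i(S;\hat F_{-i})\big[H_{S\cup i}(\hat a_{S\cup i};\delta_{x_i},\hat F_S)-v_{\hat F}(S)\big].
\end{equation}

\begin{theorem}\label{thm:exist}
In every market and for every impartial queue rule, the BQ and DQ mechanisms are efficient, IC, deficit-free and IR, with
\begin{equation}\label{eq:U}
U_i(F)=\sum_{S\subseteq N\setminus i}p_i(S;F_{-i})\,m_i(S;F).
\end{equation}
The BQ mechanism is ex post balanced. In the DQ mechanism, truthful bidding is a dominant strategy.
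\end{theorem}

The short proof is in the Appendix.

\noindent\textbf{Remarks.} 1. For the uniform lottery, (\ref{eq:U}) is the Shapley value of $v_F$. The operator may also draw one ordering and settle along it, which takes only $n$ scheduling problems.\\
2. Applied to Example~\ref{ex:double}, the theorem answers the question of \cite{TJ12} about double-sided markets in the affirmative when all players are metered. No prior on the types is needed.

%--------------------------------------------------------------------
\section{Characterization of the Queue Mechanisms}\label{sec:char}

\subsection{The Unrestricted Market}

As in \cite{GL77}, we now allow arbitrary valuations. A player's valuation may depend on the others' outputs, as the cost of a transmission operator does in \cite{TJ12}.

\begin{definition}
Let $A$ be finite and nonempty. In the \emph{unrestricted market}, a state of player $i$ is any pair $x_i=(q_i,r_i)$. Here $q_i\in\R$ is his physical quantity, and $r_i(a,S,q_S)$ is an arbitrary real function of the decision, the connected set $S\ni i$ and its members' quantities. The surplus is
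\[
h_S(a,x_S)=\sum_{i\in S}r_i(a,S,q_S).
\]
\end{definition}

The following is our main result.

\begin{theorem}\label{thm:main}
Suppose a mechanism for the unrestricted market is IC, deficit-free and IR. Then:\\
(i) It is efficient, and $\sum_iU_i(F)=v_F(N)$ for all $F$.\\
(ii) Its expected payoffs are given by (\ref{eq:U}) for some impartial queue rule.\\
(iii) If it satisfies equal treatment, then $U(F)$ is the Shapley value of $v_F$ for all $F$.
\end{theorem}

Theorems~\ref{thm:exist} and~\ref{thm:main} together describe exactly which expected payoffs are attainable. Theorem~\ref{thm:main} is a special case of Theorem~\ref{thm:local} below.

The idea of the proof is as follows. Give each player a second type whose effect on every group is opposite to that of his first. A suitable mixture of the two adds nothing to any group, so IR guarantees it a nonnegative payoff. Either type could bid this mixture, so by IC the two types earn a nonnegative amount on average. When all players randomize in this way, the average surplus is zero. Since there is no deficit, every inequality used must be an equality. This makes each payoff linear in the player's marginal contributions.

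\noindent\textbf{Remarks.} 1. Each requirement is needed. The VCG payoff $m_i(N\setminus i;F)$ can be implemented with IC and IR. An equal split of the realized surplus is IC and deficit-free. Paying $\min_Sm_i(S;\hat F)$ is IR and deficit-free. In all three cases the efficient decision is used.\\
2. The theorem also determines how pay depends on performance. Suppose every nonempty group has a unique optimal decision at $F$. Then (\ref{eq:U}) is affine in player $i$'s type near $F_i$, among types with the same support. By IC, the affine function $\Pi_i(F;(\cdot,F_{-i}))$ touches it from below at $F_i$, so the two coincide there. Hence $\E[t_i\mid X_i]$ under truthful bidding is the same as in the BQ mechanism.

\subsection{Nearly Superadditive Games}

The argument above uses players who harm others. We now show that arbitrarily little harm is enough.

A \emph{game} is any function $v:2^N\to\R$ with $v(\emptyset)=0$. Let $v^{-i}(S)=v(S\setminus i)$. For nonempty $T$, let $u_T(S)=1$ if $T\subseteq S$, and $u_T(S)=0$ otherwise. Call a set $\G$ of games \emph{admissible} if it is open and
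\[
v\in\G\ \Longrightarrow\ v^{-i}\in\G\ \text{ and }\ v+Ku_T\in\G\quad\text{for all } i,\ T\ne\emptyset,\ K\ge0 .
\]
The set of all games is admissible. Both operations preserve superadditivity and do not increase distances in the maximum norm. Hence, for any $\varepsilon>0$, the games at distance less than $\varepsilon$ from a superadditive game form an admissible set. The same holds with supermodular in place of superadditive.

\begin{theorem}\label{thm:local}
Let $\G$ be admissible. Suppose a mechanism for the unrestricted market is IC, deficit-free and IR at every profile $F$ with $v_F\in\G$. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold at these profiles, with a queue rule that is defined and impartial on them. If equal treatment holds at all these profiles, then $U(F)$ is the Shapley value at each of them.
\end{theorem}

The proof is given in the Appendix.

\noindent\textbf{Remarks.} Openness cannot be dropped. Suppose the operator schedules efficiently, pays each player his realized stand-alone surplus, and keeps the rest. This is IC and IR, and it is deficit-free whenever $v_F$ is superadditive. In particular, we do not claim uniqueness for a mechanism tailored to Example~\ref{ex:wind} or Example~\ref{ex:double} alone.

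\subsection{Extension to General-Purpose Designs}

Market rules are usually written without reference to a particular network or technology. Call a market \emph{finite} if $A$ and all $\Omega_i$ are finite. A \emph{design} assigns a mechanism to every finite market with player set $N$. It is \emph{consistent} if $U(F)$ is unchanged when states are renamed, or when states of probability zero under $F$ are deleted. The stochastic VCG design is consistent. So is any design whose expected payoffs are a function of $v_F$.

\begin{corollary}\label{cor:design}
Suppose a consistent design is IC, deficit-free and IR in every finite market. Then in every finite market it is efficient, and its expected payoffs are given by (\ref{eq:U}) for an impartial queue rule. If it satisfies equal treatment in every finite market, they are the Shapley value.
\end{corollary}

The proof is in the Appendix. The conclusion covers the finite versions of both examples. It also shows that the Shapley value is the only solution concept for cooperative games that treats equals equally, distributes at most $v(N)$, gives each player at least his smallest marginal contribution, and can be implemented truthfully in every finite market.

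%--------------------------------------------------------------------
\section{Limits of Balanced Markets for Stochastic Resources}\label{sec:limits}

\subsection{Metered and Unmetered Players}

Suppose one player also has a private additive value for the day-ahead decision, which he includes in his bid but which is never observed. Place him last in the queue. The other payoffs in (\ref{eq:bq}) do not involve him, and he can be given whatever money remains. His net payoff is then (\ref{eq:bq}) evaluated at his true value, so the BQ mechanism keeps all its properties.

With two such players this fails. Take a buyer and a seller of one block of power, with unobserved value and cost in $[0,1]$. For independent uniform priors, no efficient mechanism is Bayesian incentive compatible, interim individually rational and free of expected deficit \cite{MS83}. Our three requirements would imply these properties. Thus one unmetered player of this kind can always be accommodated, but in general two cannot.

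\subsection{Dominant Strategies}

In the DQ mechanism the operator breaks even only in expectation. This risk cannot be removed.

\begin{proposition}\label{prop:ds}
In Example~\ref{ex:wind}, for every $n\ge2$ and $\alpha\in(0,1)$, no efficient mechanism with bounded Borel payoffs is ex post balanced and makes truthful bidding a dominant strategy.
\end{proposition}

The proof, in the Appendix, adapts the mixed-difference test used for Groves mechanisms in \cite{LM80,Wa80}. The result identifies a role for the aggregator of \cite{TJ12}: efficiency in dominant strategies needs an outside party who bears risk.

\subsection{Coalitional Stability}

A payoff vector $U$ is in the \emph{core} of $v$ if $\sum_{i\in N}U_i=v(N)$ and $\sum_{i\in S}U_i\ge v(S)$ for all $S$. The payoffs (\ref{eq:U}) are in the core when $v_F$ is supermodular \cite{Sh71}. In general, truthfulness and the core conflict. Consider Example~\ref{ex:wind} with one offer covering two settlement periods:
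\begin{equation}\label{eq:block}
h_S(a,x_S)=\alpha a-\frac12\sum_{k=1}^2\Big(a-\sum_{i\in S}x_i(k)\Big)^+,\qquad a\ge0,\quad x_i\in[0,3]^2 .
\end{equation}

\begin{proposition}\label{prop:core}
In the market (\ref{eq:block}) with $n=5$ and $0<\alpha\le1/4$, no IC mechanism has $U(F)$ in the core of $v_F$ for every $F$.
\end{proposition}

The proof, in the Appendix, turns a manipulation by withholding endowments, of the kind studied in \cite{Po79}, into a manipulation of forecasts.

%--------------------------------------------------------------------
\section{Conclusion}

We have studied markets in which distributions are private and realizations are metered. On the unrestricted domain, and for consistent designs that work in every finite market, truthfulness, participation and the absence of a deficit determine the expected payoffs up to the choice of an impartial queue. Equal treatment then selects the Shapley value.

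Two questions remain. We do not know whether a truthful mechanism can always select from the core in the single-period market of Example~\ref{ex:wind}. We have also assumed independent states, and it would be useful to know what survives when one player's forecast is informative about another's output.

%--------------------------------------------------------------------
\appendix

\section*{Proof of Theorem~\ref{thm:exist}}

\begin{proof}
Efficiency holds by the choice of $g$. In the DQ mechanism, the bracket indexed by $S$ has expectation
\[
H_{S\cup i}(\hat a_{S\cup i};F_i,\hat F_S)-v_{\hat F}(S).
\]
The same is true in the BQ mechanism if the others bid truthfully. Player $i$'s bid enters only through $\hat a_{S\cup i}$, and $\hat F_i=F_i$ maximizes this expression for every $S$. The weights do not depend on his bid. This proves the incentive claims and (\ref{eq:U}), which implies IR.

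Along each ordering, the brackets in (\ref{eq:bq}) sum to $h_N(\hat a_N,x)$ and the marginal contributions sum to $v_F(N)$. Averaging over orderings proves the budget claims.
\end{proof}

\section*{Proof of Theorems~\ref{thm:main} and~\ref{thm:local}}

It suffices to prove Theorem~\ref{thm:local}. Call a profile \emph{valid} if its game is in $\G$. We use only the following properties of $U$.
\begin{itemize}
\item[(P1)] If $F_i=\sum_k\lambda_kF_i^k$ is a finite mixture and every $(F_i^k,F_{-i})$ is valid, then $U_i(F)\le\sum_k\lambda_kU_i(F_i^k,F_{-i})$.
\item[(P2)] $\sum_iU_i(F)\le v_F(N)$ at valid profiles.
\item[(P3)] $U_i(F)\ge\min_Sm_i(S;F)$ at valid profiles.
\end{itemize}
Property (P1) follows from $U_i(F)=\sum_k\lambda_k\Pi_i(F;(F_i^k,F_{-i}))$ and IC at each $(F_i^k,F_{-i})$. The other two are immediate.

Every game has a unique expansion $v=\sum_{T\ne\emptyset}d_T(v)u_T$ in \emph{dividends} \cite{Sh53}. The dividend $d_T(v)$ is linear in $v$ and depends only on the values of subsets of $T$. Moreover,
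\begin{equation}\label{eq:div}
v(S\cup i)-v(S)=\sum_{T:\ i\in T\subseteq S\cup i}d_T(v),\qquad S\subseteq N\setminus i .
\end{equation}
Player $i$ is \emph{null} if all his marginal contributions vanish, or equivalently if $d_T(v)=0$ for all $T\ni i$. The game $v^{-i}$ is obtained from $v$ by setting these dividends to zero.

Call a group $S$ \emph{flat} at a profile if $H_S(a;F_S)$ does not depend on $a$. Since $H_S$ is affine in each member's type, we have the following fact.
\begin{itemize}
\item[(M)] Suppose one member of $S$ mixes several types, and $S$ is flat under all but at most one of them. Then the value of $S$ is the same mixture of its values under these types.
\end{itemize}

Call a finite set of types of one player \emph{separated} if the sets of quantities that they produce with positive probability are pairwise disjoint. The next lemma is the only place where we use that the market is unrestricted.

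\begin{lemma}\label{lem:new}
Let $\F_j$ be a separated set of types for each $j\in N$, and let $L\subseteq N$. For every $F\in\prod_j\F_j$ and $J\subseteq L$, let a game $v^{F,J}$ be given. Assume that $v^{F,J}(S)$ depends only on $S$, $S\cap J$ and $F_{S\setminus J}$, and equals $v_F(S)$ if $S\cap J=\emptyset$. Then there are deterministic types $G_j$, $j\in L$, such that each profile $(G_J,F_{-J})$ has game $v^{F,J}$, and every group meeting $J$ is flat at it. The quantities of the $G_j$ can be chosen outside any given finite set.
\end{lemma}

\begin{proof}
We construct the state $(q_j,r_j)$ of $G_j$ for $j\in L$ in increasing order. Choose $q_j$ outside the given set and different from all quantities of the types in $\F_j$.

Consider a group $S\ni j$. Assign to each $l\in S\setminus j$ either a type $F_l\in\F_l$ or, if $l\in L$ and $l<j$, the type $G_l$. Let $J$ consist of $j$ and the players who were assigned $G_l$. Under this assignment, let $Q_S$ be the random vector of quantities, with $Q_j=q_j$. For every $q_S$ in the support of $Q_S$, set
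\[
r_j(a,S,q_S)=v^{F,J}(S)-\E\Big[\sum_{l\in S\setminus j}r_l(a,S,Q_S)\Big],
\]
where the expectation is over the states of $S\setminus j$. Different assignments give disjoint supports, so there is no conflict. Set $r_j=0$ elsewhere. Under the assignment, $H_S(a)=v^{F,J}(S)$ for all $a$.

Now take any profile $(G_J,F_{-J})$. A group $S$ meeting $J$ was treated at the step $j=\max(S\cap J)$. Any other group has value $v_F(S)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:tight}
Fix $i$ and $F_{-i}$. Let $\{F_i^0,\dots,F_i^M\}$ be separated, and let each profile $F^k=(F_i^k,F_{-i})$ be valid. Assume that for $k\ge1$ every group containing $i$ is flat at $F^k$. If $\lambda_0,\dots,\lambda_M>0$ satisfy $\sum_k\lambda_km_i(S;F^k)=0$ for all $S\subseteq N\setminus i$, then
\[
\sum_k\lambda_kU_i(F^k)=0\qquad\text{and}\qquad\sum_{j\in N}U_j(F^0)=v_{F^0}(N).
\]
\end{lemma}

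\begin{proof}
Normalize so that $\sum_k\lambda_k=1$, and write $v^k=v_{F^k}$. By assumption,
\begin{equation}\label{eq:zero}
\sum_k\lambda_kd_T(v^k)=0\qquad\text{for all }T\ni i .
\end{equation}
For $\eta>0$ and $J\subseteq N\setminus i$, define the game $v^{k,J}$ by
\[
d_T(v^{k,J})=(-\eta)^{|T\cap J|}\,d_T(v^k).
\]
As $\eta\to0$, it converges to the game obtained from $v^k$ by making the players in $J$ null. That game lies in the open set $\G$. We can therefore fix $\eta$ so small that all $v^{k,J}$ are in $\G$.

The value $v^{k,J}(S)$ depends on $J$ only through $S\cap J$, and on $k$ only if $i\in S$. It equals $v^k(S)$ when $S\cap J=\emptyset$. Apply Lemma~\ref{lem:new} with $\F_i=\{F_i^0,\dots,F_i^M\}$, $\F_j=\{F_j\}$ for $j\ne i$, and $L=N\setminus i$. We obtain types $G_j$ and valid profiles $F^{k,J}=(G_J,F^k_{-J})$ with games $v^{k,J}$.

Fix $j\ne i$, $k$, and $J\not\ni j$. In the profile $F^{k,J}$, replace player $j$'s type by $(\eta F_j+G_j)/(1+\eta)$. Every group containing $j$ is flat under $G_j$. By (M), the resulting game is
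\[
\frac{\eta\,v^{k,J}+v^{k,J\cup j}}{1+\eta}=(v^{k,J})^{-j}\in\G .
\]
Player $j$ is null in it, so (P3) and (P1) give
\begin{equation}\label{eq:ineqj}
\eta\,U_j(F^{k,J})+U_j(F^{k,J\cup j})\ge0 .
\end{equation}

Next fix $J$ and give player $i$ the type $\sum_k\lambda_kF_i^k$. For $k\ge1$, every group containing $i$ is flat at $F^{k,J}$. This follows from Lemma~\ref{lem:new} if the group meets $J$, and from the hypothesis otherwise. By (M) and (\ref{eq:zero}), the resulting game is $\sum_k\lambda_kv^{k,J}=(v^{0,J})^{-i}\in\G$. Hence
\begin{equation}\label{eq:ineqi}
\sum_k\lambda_kU_i(F^{k,J})\ge0 .
\end{equation}

Now draw $k$ with probabilities $\lambda_k$, and independently put each $j\ne i$ in $J$ with probability $1/(1+\eta)$. By (\ref{eq:ineqj}) and (\ref{eq:ineqi}), $\E\,U_j(F^{k,J})\ge0$ for every $j\in N$.

Every dividend of $v^{k,J}$ has mean zero. If $T$ contains some $j\ne i$, then $j$ contributes an independent factor with mean $\frac{\eta}{1+\eta}\cdot1+\frac1{1+\eta}\cdot(-\eta)=0$. If $T=\{i\}$, use (\ref{eq:zero}). Therefore (P2) gives
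\[
0\le\sum_{j\in N}\E\,U_j(F^{k,J})\le\E\,v^{k,J}(N)=0 .
\]
All pairs $(k,J)$ have positive probability. So (\ref{eq:ineqi}) is an equality for every $J$, and (P2) is an equality at every $F^{k,J}$. Taking $J=\emptyset$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Step 1: Efficiency and linearity.}
Fix a valid profile $F$ and a player $i$. The game $v_F^{-i}$ lies in $\G$ and depends only on $F_{-i}$. Choose $\gamma>0$, depending only on this game, so that all games within distance $\gamma$ of it lie in $\G$. Lemma~\ref{lem:new} with $L=\{i\}$ provides a type of player $i$ with any prescribed marginal contributions against $F_{-i}$, under which all groups containing $i$ are flat. The resulting profile is valid if these contributions are at most $\gamma$ in absolute value.

For each $S\subseteq N\setminus i$, take two such types $B^{S,+}$ and $B^{S,-}$ that contribute $+\gamma$ and $-\gamma$ to $S$, and zero to every other group. Give these $2^n$ types distinct quantities, and call them a \emph{test family}. Write $U^{S,\pm}=U_i(B^{S,\pm},F_{-i})$.

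Let $F_i'$ be any type that shares no quantity with the test family and for which $F'=(F_i',F_{-i})$ is valid. Write $m(S)=m_i(S;F')$. Apply Lemma~\ref{lem:tight} with weight $1$ on $F_i^0=F_i'$ and weights $C_S\mp m(S)/(2\gamma)$ on $B^{S,\pm}$, where the $C_S$ are any sufficiently large numbers. This gives $\sum_jU_j(F')=v_{F'}(N)$ and
\[
U_i(F')+\sum_SC_S\,(U^{S,+}+U^{S,-})-\sum_S\frac{m(S)}{2\gamma}\,(U^{S,+}-U^{S,-})=0 .
\]
The $C_S$ can be varied separately, so $U^{S,-}=-U^{S,+}$. With $p_i(S)=U^{S,+}/\gamma$, we obtain
\begin{equation}\label{eq:lin}
U_i(F')=\sum_Sp_i(S)\,m_i(S;F').
\end{equation}

Two test families with disjoint quantities give the same $p_i$, as we see by applying (\ref{eq:lin}) for one family to the members of the other. Any two families are both disjoint from a third. Thus $p_i=p_i(\cdot\,;F_{-i})$ depends only on $F_{-i}$. Every type has finite support and so avoids some test family. Hence (\ref{eq:lin}) and $\sum_jU_j=v(N)$ hold at all valid profiles. Since $\sum_jU_j(F)\le H_N(g(F);F)\le v_F(N)$, this proves (i).

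Applying (P3) to $B^{S,+}$ gives $p_i(S)\ge0$. Applying it to types whose marginal contributions are all $\gamma$, or all $-\gamma$, gives $\sum_Sp_i(S)=1$.

\emph{Step 2: The weights of different players fit together.}
For a valid $F$ and $i\in T$, define
\[
w_{i,T}(F)=\sum_{S:\ T\setminus i\subseteq S\subseteq N\setminus i}p_i(S;F_{-i})\in[0,1],\qquad e_T(F)=\sum_{i\in T}w_{i,T}(F)-1 .
\]
Note that $w_{i,T}(F)$ does not depend on $F_i$, and that $|e_T|\le n$. By (\ref{eq:div}) and Step 1,
\begin{equation}\label{eq:w}
U_i(F)=\sum_{T\ni i}w_{i,T}(F)\,d_T(v_F),\qquad\sum_{T\ne\emptyset}e_T(F)\,d_T(v_F)=0 .
\end{equation}
We claim that $e_T(F)=0$ for every nonempty $T$.

Fix $F$, $T$ and $K>0$. By Lemma~\ref{lem:new} with $L=T$, there are types $G_j$, $j\in T$, such that for every nonempty $J\subseteq T$ the profile $F^J=(G_J,F_{-J})$ has the game
\begin{equation}\label{eq:vJ}
v^J(S)=v_F(S\setminus J)+Ku_T(S).
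\end{equation}
The lemma applies because $u_T(S)=0$ when $S$ misses $J$. These games lie in $\G$. Put $F^\emptyset=F$.

For nonempty $J$, the dividend of $T$ in $v^J$ is $K$. Each other dividend is either zero or the same as in $v_F$. The second identity in (\ref{eq:w}), applied at $F^J$, therefore gives
\[
|e_T(F^J)|\le\frac{nD}{K},\qquad\text{where } D=\sum_{R\ne\emptyset}|d_R(v_F)| .
\]
For $i\in T$, the number $w_{i,T}(F^J)$ does not depend on whether $i\in J$. Consequently
\[
\sum_{J\subseteq T}(-1)^{|J|}e_T(F^J)=0 .
\]
It follows that $|e_T(F)|\le2^nnD/K$. Letting $K\to\infty$ proves the claim.

\emph{Step 3: The queue.}
This step is Weber's result on random orders \cite{We88}; we include a proof. Fix a valid $F$. By (\ref{eq:div}) and Step 2, every game $z$ satisfies
\[
\sum_i\sum_{S\subseteq N\setminus i}p_i(S;F_{-i})\,[z(S\cup i)-z(S)]=\sum_{T\ne\emptyset}d_T(z)\sum_{i\in T}w_{i,T}(F)=z(N).
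\]
Regard $p_i(S;F_{-i})$ as a flow on the arc from $S$ to $S\cup i$. Let $z$ be the indicator of a single nonempty set $R$. The identity then says that the net inflow at $R$ is $1$ if $R=N$, and $0$ otherwise. So we have a nonnegative unit flow from $\emptyset$ to $N$ in an acyclic graph, and it is a convex combination of paths.

A path is an ordering of $N$, and it uses the arc from $S$ to $S\cup i$ exactly when $S$ is the set ahead of $i$. This defines a queue rule with probabilities $p_i(S;F_{-i})$. The rule is impartial, and (ii) follows.

\emph{Step 4: Equal treatment.}
Fix a valid $F$ and a nonempty $T$, and take the profiles $F^J$ of Step 2 with $K=1$. For $i\in J$, the only nonzero dividend of (\ref{eq:vJ}) involving $i$ is $d_T=1$. Thus $U_i(F^J)=w_{i,T}(F^J)$. Two distinct members of $J$ both contribute zero to every group containing neither of them. By equal treatment, $w_{i,T}(F^J)$ is the same for all $i\in J$.

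We show by downward induction on $|J|$ that $w_{i,T}(F^J)=1/|T|$ for all $i\in T$. For $i\in T\setminus J$, we have $w_{i,T}(F^J)=w_{i,T}(F^{J\cup i})=1/|T|$ by the induction hypothesis. (There is no such $i$ when $J=T$.) The weights of the members of $J$ are equal, and all $|T|$ weights sum to one by Step 2. So these weights also equal $1/|T|$.

At $J=\emptyset$, (\ref{eq:w}) becomes $U_i(F)=\sum_{T\ni i}d_T(v_F)/|T|$, which is the Shapley value.
\end{proof}

\section*{Proof of Corollary~\ref{cor:design}}

\begin{proof}
Fix a finite set $A$. For a profile $F$ of the unrestricted market, restrict the market to any finite sets of states containing the supports. Let $U(F)$ be the design's expected payoffs there. By consistency, the choice of sets does not matter. Each instance of (P1)--(P3) and of equal treatment involves finitely many states, so $U$ inherits these properties. The preceding proof therefore applies to $U$, with $\G$ the set of all games.

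Now take any finite market with decision set $A$. Label each player's states by distinct quantities. Set $r_i(a,S,q_S)=h_S(a,x_S)/|S|$ when $q_S$ is the vector of labels of $x_S$, and $r_i=0$ elsewhere. This identifies the market, up to renaming of states, with a restriction of the unrestricted market. The formulas for $U$ carry over. Efficiency follows from $\sum_iU_i(F)=v_F(N)$ and the absence of a deficit.
\end{proof}

\section*{Proof of Proposition~\ref{prop:ds}}

\begin{proof}
Suppose such a mechanism exists. Restrict attention to outputs in $\{0,1\}$, so that a bid is a probability $\theta_i$ of producing $1$. Let $\beta=1-\alpha$ and $b=\beta^{1/n}$.

The expected surplus is concave in the offer. Its slope on $[n-1,n]$ is $\prod_i\theta_i-\beta$. Its slope on $[n-2,n-1]$ is larger by the probability that the total output is $n-1$, and so is positive near $\theta=(b,\dots,b)$. Choose $\ell<b<\rho$ close enough to $b$ that this holds on $[\ell,\rho]^n\subset(0,1)^n$. Then decrease $\rho$ so that $\ell\rho^{n-1}<\beta$. On this box, efficiency and balance give
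\begin{equation}\label{eq:bal}
\sum_it_i(\theta,x)=h_N(n-1,x)+\chi(\theta)\Big(\prod_ix_i-\beta\Big),\qquad x\in\{0,1\}^n .
\end{equation}
Here $\chi=g-(n-1)\in[0,1]$ equals $1$ if $\prod_i\theta_i>\beta$, and $0$ if $\prod_i\theta_i<\beta$.

Extend all functions of $x\in\{0,1\}^n$ to be affine in each $x_i$, and define
\[
\Lambda_if=f\big|_{\theta_i=x_i=\rho}-f\big|_{\theta_i=x_i=\ell}-\int_\ell^\rho\frac{\partial f}{\partial x_i}\,\mathrm d\theta_i .
\]
These operators commute on bounded Borel functions by Fubini's theorem. Also, $\Lambda_if=0$ if $f$ does not depend on $\theta_i$.

Fix the others' bids, and let their true types be point masses at some $x_{-i}\in\{0,1\}^{n-1}$. Since truthful bidding is dominant, the function $s\mapsto t_i|_{\theta_i=x_i=s}$ is convex, with the bounded subgradient $\partial t_i/\partial x_i$ evaluated at $\theta_i=s$. Hence $\Lambda_it_i=0$. So $\Lambda_1\cdots\Lambda_n$ annihilates the left side of (\ref{eq:bal}) and the first term on the right.

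Apply it to the last term and expand. Any term with an evaluation at $\ell$ vanishes, because $\chi=0$ there. The remaining terms are indexed by the set $J$ of integrated coordinates. Put $\Delta=\rho^n-\beta>0$.
\begin{itemize}
\item The term $J=\emptyset$ equals $\Delta$.
\item Each term with $|J|=1$ equals $-\rho^{n-1}(\rho-\beta/\rho^{n-1})=-\Delta$.
\item Each term with $|J|\ge2$ is $O(\Delta^2)$ as $\rho\downarrow b$, because $\chi\ne0$ forces every $\theta_j\ge\rho-\Delta/\rho^{n-1}$.
\end{itemize}
Thus $0=-(n-1)\Delta+O(\Delta^2)$, which is false for $\rho$ close to $b$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:core}}

\begin{proof}
Let generator $2$ produce $(1,0)$, and let generators $3,4,5$ each produce $(0,1)$. Generator $1$ produces $(1,0)$ with probability $s$, and $(3,0)$ otherwise. Suppose the payoffs $U(s)$ are always in the core. In particular, they are nonnegative.

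For $s\in\{1/2,1\}$, consider raising a group's offer above its lowest possible output in either period. The expected surplus then changes at rate at most $\alpha-1/4\le0$. Hence
\[
v(S)=\alpha\min\big\{|S\cap\{1,2\}|,\ |S\cap\{3,4,5\}|\big\}.
\]
For $j\ge3$ we have $v(N\setminus j)=v(N)=2\alpha$, so $U_j(s)=0$. The constraints for $\{1,3\}$ and $\{2,3\}$ then force $U_1(s)=\alpha$.

For $s=0$, we have $v(N\setminus2)=v(N)=3\alpha$, so $U_2(0)=0$. The constraints for $\{2,j\}$ give $U_j(0)\ge\alpha$ for $j\ge3$, and therefore $U_1(0)=0$.

As in (P1), IC implies $U_1(1/2)\le\frac12[U_1(0)+U_1(1)]$. This reads $\alpha\le\alpha/2$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{TJ12} W. Tang and R. Jain, ``Mechanism designs for stochastic resources for renewable energy integration,'' arXiv:1206.1903, 2012.
\bibitem{GL77} J. Green and J.-J. Laffont, ``Characterization of satisfactory mechanisms for the revelation of preferences for public goods,'' \emph{Econometrica}, vol. 45, 1977.
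\bibitem{Ho79} B. Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol. 47, 1979.
\bibitem{MS83} R. Myerson and M. Satterthwaite, ``Efficient mechanisms for bilateral trading,'' \emph{J. Economic Theory}, vol. 29, 1983.
\bibitem{PRST02} R. Porter, A. Ronen, Y. Shoham and M. Tennenholtz, ``Mechanism design with execution uncertainty,'' in \emph{Proc. UAI}, 2002.
\bibitem{ISS07} S. Ieong, A. M.-C. So and M. Sundararajan, ``Stochastic mechanism design,'' in \emph{Proc. WINE}, 2007.
\bibitem{TJ15} W. Tang and R. Jain, ``Market mechanisms for buying random wind,'' \emph{IEEE Trans. Sustainable Energy}, vol. 6, 2015.
\bibitem{SMR26} S. Singhal, L. Mitridati and L. Romao, ``Truthful production uncertainty in electricity markets: A two-stage mechanism,'' arXiv:2604.02455, 2026.
\bibitem{BBKP13} E. Baeyens, E. Bitar, P. Khargonekar and K. Poolla, ``Coalitional aggregation of wind power,'' \emph{IEEE Trans. Power Systems}, vol. 28, 2013.
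\bibitem{KZ18} H. Khazaei and Y. Zhao, ``Indirect mechanism design for efficient and stable renewable energy aggregation,'' arXiv:1810.02930, 2018.
\bibitem{Co09} V. Conitzer, ``Prediction markets, mechanism design, and cooperative game theory,'' in \emph{Proc. UAI}, 2009.
\bibitem{GS12} G. Greco and F. Scarcello, ``Mechanisms for fair allocation problems: No-punishment payment rules in fully verifiable settings,'' arXiv:1209.3418, 2012.
\bibitem{ZHCG19} D. Zhao, Y. Huang, L. Cohen and T. Grinshpoun, ``Coalitional games with stochastic characteristic functions and private types,'' arXiv:1910.11737, 2019.
\bibitem{NOS16} H. Norde, U. \"Ozen and M. Slikker, ``Setting the right incentives for global planning and operations,'' \emph{European J. Operational Research}, vol. 253, 2016.
\bibitem{Sh53} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}. Princeton Univ. Press, 1953.
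\bibitem{We88} R. J. Weber, ``Probabilistic values for games,'' in \emph{The Shapley Value}, A. E. Roth, Ed. Cambridge Univ. Press, 1988.
\bibitem{Ro77} A. E. Roth, ``The Shapley value as a von Neumann-Morgenstern utility,'' \emph{Econometrica}, vol. 45, 1977.
\bibitem{Yo85} H. P. Young, ``Monotonic solutions of cooperative games,'' \emph{Int. J. Game Theory}, vol. 14, 1985.
\bibitem{BH23} C. Basteck and F. Huettner, ``Coalitional manipulations and immunity of the Shapley value,'' arXiv:2310.20415, 2023.
\bibitem{GR07} T. Gneiting and A. E. Raftery, ``Strictly proper scoring rules, prediction, and estimation,'' \emph{J. American Statistical Association}, vol. 102, 2007.
\bibitem{LM80} J.-J. Laffont and E. Maskin, ``A differential approach to dominant strategy mechanisms,'' \emph{Econometrica}, vol. 48, 1980.
\bibitem{Wa80} M. Walker, ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions,'' \emph{Econometrica}, vol. 48, 1980.
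\bibitem{Sh71} L. S. Shapley, ``Cores of convex games,'' \emph{Int. J. Game Theory}, vol. 1, 1971.
\bibitem{Po79} A. Postlewaite, ``Manipulation via endowments,'' \emph{Review of Economic Studies}, vol. 46, 1979.
\end{thebibliography}

\end{document}
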